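# The Lower-Level Dimension Matters in Differentially Private Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for differentially private (DP) bilevel optimization with a possibly nonconvex upper level and a strongly convex lower level, and we give a matching algorithm. Let $n$ be the dataset size, $d_x$ and $d_y$ the upper and lower dimensions, and $\kappa$ the condition number. Under $\epsilon$-DP, the optimal hypergradient norm is $\widetilde\Theta\big((\kappa d_x+\kappa^3\min\{d_x,d_y\})/\epsilon n\big)$. Under $(\epsilon,\delta)$-DP, the lower bound holds with the dimensions replaced by their square roots. It is tight whenever $d_y\le d_x\le\kappa^2$, where the optimal rate is $\widetilde\Theta(\kappa^3\sqrt{d_y}/\epsilon n)$, plus $\widetilde\Theta(\kappa^3/\sqrt n)$ for population losses. In this regime the price of privacy is set by the dimension of the variable that is never released. In particular, the lower-level term in the guarantee of Kornowski (2024) cannot be deleted, and its power of $\kappa$ cannot be reduced.

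## 1 Introduction

A bilevel optimization (BO) problem has the form

$$\min_{x\in\mathcal X}\ F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{BO}$$

where $\mathcal X\subseteq\mathbb R^{d_x}$. Typically $x$ holds hyperparameters or data weights, and $y$ is a trained model. The objectives average losses $f(\cdot;\xi)$ and $g(\cdot;\xi)$, either over a dataset $S=(\xi_1,\dots,\xi_n)$ (empirical risk minimization, ERM) or over a distribution $\mathcal P$ from which $S$ is drawn. The goal is to privately release an approximately stationary point of $F$.

Kornowski (2024) gave the first algorithm for this task under central DP. For regularity constant $\ell$, condition number $\kappa$ and initial gap $\Delta$, it reaches hypergradient norm

$$\widetilde O\Big(\Delta^{1/4}\ell^{3/4}\kappa^{5/4}\Big(\tfrac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}+\Delta^{1/6}\ell^{5/6}\kappa^{11/6}\Big(\tfrac{\sqrt{d_y}}{\epsilon n}\Big)^{1/3}\Big).\tag{1}$$

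That paper asks how far (1) can be improved. It notes that the best available lower bound is the single-level one, $\Omega(\sqrt{d_x}/\epsilon n)$.

The second term of (1) comes from privatizing $y$, which is not part of the output. Lowy and Liu (2025) avoid this step. In the present notation they obtain

$$\widetilde O\Big(\Delta^{1/4}\ell^{3/4}\kappa^{9/4}\Big(\tfrac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}\Big).\tag{2}$$

For constant $\kappa$, (2) supersedes (1), which suggests that $d_y$ was an artifact of the method. However, (2) exceeds the first term of (1) by a factor of $\kappa$, and $\kappa$ is large whenever the model is weakly regularized. We show that a tradeoff between $\kappa$ and $d_y$ is forced on every private algorithm.

### 1.1 Our contributions

Write $d_{\min}=\min\{d_x,d_y\}$. Let $D(d)=d$ if $\delta=0$, and $D(d)=\sqrt d$ if $\delta>0$. In this summary $\ell=\Delta=1$, and $n$ is large enough that the rates are below $1$.

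- **Lower bound (Theorem 4.1):** Every $(\epsilon,\delta)$-DP algorithm, whatever its running time, has worst-case hypergradient norm
$$\Omega\Big(\frac{\kappa D(d_x)+\kappa^3D(d_{\min})}{\epsilon n}\Big).$$
This holds for unconstrained problems whose upper level does not depend on the data. A constrained version shows that the exponents $11/6$ in (1) and $9/4$ in (2) cannot be lowered.

- **Matching algorithm (Theorem 5.1):** We give an $(\epsilon,\delta)$-DP algorithm for nonconvex, possibly constrained problems with rate
$$\widetilde O\Big(\frac{\kappa d_x+\kappa^2d_y+\kappa^3D(d_y)}{\epsilon n}\Big).$$
It takes time exponential in the dimension, and its role is to show that the lower bound is sharp.

- **Optimal rates (Corollary 5.3):** Up to logarithms, we determine the optimal rate under pure DP for all $d_x\ge1$ and $d_y\ge2$. Under approximate DP we determine it for $d_y\le d_x\le\kappa^2$. In the remaining cases the gap is at most $\widetilde O(\sqrt{d_x})$.

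- **Population loss (Theorem 6.1):** For $d_y\le d_x\le\kappa^2$, the optimal population rate is $\widetilde\Theta\big(\kappa^3(1/\sqrt n+D(d_y)/\epsilon n)\big)$.

### 1.2 Related work

Besides (2), Lowy and Liu (2025) bound the sensitivity of the hypergradient by $O(\ell\kappa^3/n)$. They also obtain the rates $\sqrt{d_x}/(\epsilon n)^{3/4}$ and $d_x/\epsilon n$, with $\kappa$ suppressed. Their lower bounds concern convex excess risk, use a quadratic lower level, and grow at most linearly in $\kappa$. We know of no earlier result showing that the optimal central-DP rate depends on $d_y$. The single-level stationarity lower bound is due to Arora et al. (2023).

Without privacy, condition-number lower bounds for BO were proved by Chen, Ji and Zhang (2026) and by Gu, Wu and Yang (2026). The hard instance of Pan and Yang (2026), like ours, has an upper level that reads a scalar lower-level variable linearly. These results count oracle calls. They do not constrain an algorithm that sees its samples in full.

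We reduce from private mean estimation. Its hardness follows from packing (Hardt and Talwar, 2010), fingerprinting (Bun, Ullman and Vadhan, 2014; Bun, Steinke and Ullman, 2017) and padding (Bassily, Smith and Thakurta, 2014).

Our algorithm draws on several known ideas. It traps a stationary point in shrinking regions, as in Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). It does so through the variational principle of Ekeland (1974) and an exact penalty (cf. Ye, Zhu and Zhu, 1997). In private optimization, localization was used by Feldman, Koren and Talwar (2020), noisy increments by Arora et al. (2023), and selection on function values as a warm start by Lowy, Ullman and Wright (2024). Our addition is a way of combining these that charges $d_x$ and $d_y$ different powers of $\kappa$.

## 2 Preliminaries

**Notation and terminology.** Norms are Euclidean or operator norms. $\mathbb B(z,r)$ is a closed ball, and $\mathbb B^d$ is the unit ball of $\mathbb R^d$. The notation $\widetilde O,\widetilde\Theta$ hides powers of the logarithms of $n$, $d_x$, $2+\Delta/\ell$, the inverse failure probability, and $1/\delta$ when $\delta>0$.

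**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one sample. Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/(100n)$. Appendix A lists the standard tools we use.

**Gradient mapping.** We measure stationarity by
$$\mathcal G_F(x)=\big(x-\mathrm{Proj}_{\mathcal X}(x-\eta\nabla F(x))\big)/\eta,$$
which equals $\nabla F(x)$ when $\mathcal X=\mathbb R^{d_x}$. As in Kornowski (2024), $\eta=c_\eta/(\ell\kappa^3)$, where $c_\eta\in(0,1]$ is any fixed absolute constant.

### 2.1 Setting

An *instance* consists of losses $f,g$, a closed convex set $\mathcal X$, a point $x_0\in\mathcal X$ and a compact set $\mathcal Y\subset\mathbb R^{d_y}$. The instance is public, and only $S$ is private. We use the assumptions of Kornowski (2024), separated into those on samples and those on averages.

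**Assumption 2.1.** For every $\xi$, the loss $f(\cdot;\xi)$ is $\ell$-Lipschitz, $\nabla g(\cdot;\xi)$ is $\ell$-Lipschitz, and $\|\nabla_yg(\cdot;\xi)\|\le\ell$ on $\mathcal X\times\mathcal Y$.

**Assumption 2.2.** The averaged objectives have $\ell$-Lipschitz $\nabla f$ and $\nabla^2g$. For every $x\in\mathcal X$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex with minimizer in $\mathcal Y$. Moreover, $F(x_0)-\inf_{\mathcal X}F\le\Delta$.

Let $\kappa=\ell/\mu_g$. Every instance is required to satisfy Assumption 2.1. A dataset or distribution is *regular* if it satisfies Assumption 2.2.

An algorithm has *accuracy* $\alpha$ if, for every regular $S$, its output $x\in\mathcal X$ satisfies $\|\mathcal G_{F_S}(x)\|\le\alpha$ with probability at least $0.99$. *Population accuracy* is defined in the same way, with $\mathcal P$ regular, $S\sim\mathcal P^n$, and $F_{\mathcal P}$ in place of $F_S$. The *optimal rate* is the best accuracy of a DP algorithm on the worst instance with the given parameters.

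## 3 Warm up: The lower level can magnify a mean by $\kappa^3$

Kornowski (2024, Section 3) gives an example in which a hypergradient equals the mean of the data. We construct one in which that mean is magnified by a factor of order $\kappa^3$, in all of its coordinates at once.

For $0<\mu\le1/2$ and $y=(u,v)\in\mathbb R^d\times\mathbb R$, define
$$N(y)=\sqrt{\mu^2+\|y\|^2},\qquad \varphi(y)=\mu\Big(\tfrac12\|y\|^2-\tfrac7{50}\,vN(y)\Big),\qquad \mu'=\tfrac{49}{50}\mu.$$

**Lemma 3.1.** *Everywhere, $\frac\mu2I\preceq\nabla^2\varphi\preceq2\mu I$ and $\|\nabla^3\varphi\|\le2$. If $v=\sqrt{(\mu^2+\|u\|^2)/48}$, then $\nabla\varphi(u,v)=(\mu'u,0)$.*

**Example 3.2.** Let $\mathcal X=\mathbb B^d$ and $x_0=0$. Let the samples lie in $\mathbb B^d$, with mean $\bar\xi$. Set
$$f(x,y)=v,\qquad g(x,y;\xi)=\varphi(y)-\langle u,x-\xi\rangle.$$
With $\mathcal Y=\mathbb B(0,3/\mu)$, all regularity constants are $O(1)$, so $\kappa\asymp1/\mu$. Lemma 3.1 gives $u^*(x)=(x-\bar\xi)/\mu'$. Hence
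$$F(x)=H(\|x-\bar\xi\|),\qquad H(t)=\sqrt{\big(\mu^2+(t/\mu')^2\big)/48}.$$
This function is convex, and differentiation gives
$$\tfrac1{10}\min\{1/\mu,\ t/\mu^3\}\le H'(t)\le t/\mu^3.\tag{3}$$
So for $\alpha\ll\kappa$, every $\alpha$-stationary point lies within $O(\alpha/\kappa^3)$ of $\bar\xi$.

The three factors of $\kappa$ arise as follows. Near the optimum, one sample moves $u^*$ by about $\kappa/n$. The block $\nabla^2_{uv}\varphi$ moves by a comparable amount, and inverting the Hessian contributes another $\kappa^2$. The example spends one lower-level coordinate for each magnified direction. Theorem 5.1 will show that this cost is unavoidable.

## 4 Lower bound for DP bilevel ERM

**Theorem 4.1.** *There are absolute constants $c,\kappa_0>0$ such that the following hold for all $\kappa\ge\kappa_0$, $\ell,\Delta>0$, $n,d_x\ge1$ and $d_y\ge2$.*

*(i) On some instance with $\mathcal X=\mathbb R^{d_x}$, no $(\epsilon,\delta)$-DP algorithm has accuracy*
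$$c\min\Big\{\ell,\ \sqrt{\ell\Delta},\ \ell\,\frac{\kappa D(d_x)+\kappa^3D(d_{\min})}{\epsilon n}\Big\}.$$

*(ii) On some instance with compact $\mathcal X$ and convex hyperobjectives, no $(\epsilon,\delta)$-DP algorithm has accuracy*
$$c\min\Big\{\ell\kappa,\ \sqrt{\ell\kappa^3\Delta},\ \ell\,\frac{\kappa^3D(d_{\min})}{\epsilon n}\Big\}.$$

*In both instances, $f$ is independent of the data, and the smoothness and strong convexity conditions hold for each sample separately.*

**Remark 4.2 (Consequences for known bounds).** Take $\ell=1$ and $d_x=d_y=d$, and let $\kappa$ grow.

If $\Delta=1$ and $\epsilon n\asymp\kappa^3\sqrt d$, part (i) gives $\Omega(1)$, while the first term of (1) is $\widetilde O(\kappa^{-1/4})$. So no algorithm achieves (1) without its second term.

If $\Delta=1/\kappa$ and $\epsilon n\asymp\kappa^2\sqrt d$, part (ii) gives $\Omega(\kappa)$. Up to logarithms, the two terms of (1) are then of order $1$ and $\kappa$, and (2) is of order $\kappa$. So for guarantees that cover constrained problems, neither $11/6$ nor $9/4$ can be lowered with the other exponents held fixed.

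## 5 A matching algorithm

**Theorem 5.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP on all datasets. If $S$ is regular, then with probability at least $1-\gamma$,*
$$\|\mathcal G_{F_S}(x_K)\|=\widetilde O\Big(\ell\,\frac{\kappa d_x+\kappa^2d_y+\kappa^3D(d_y)}{\epsilon n}\Big).$$

For $d_y>d_x$ we use the next bound, which is essentially due to Lowy and Liu (2025). We include a proof under the present assumptions.

**Proposition 5.2.** *Some $\epsilon$-DP algorithm has accuracy $\widetilde O(\ell\kappa^3d_x/\epsilon n)$.*

Comparing these two bounds with Theorem 4.1(i) gives the optimal rates.

**Corollary 5.3.** *Let $\kappa\ge\kappa_0$ and $d_y\ge2$. The optimal rate is*
$$\widetilde\Theta\Big(\ell\,\frac{\kappa d_x+\kappa^3d_{\min}}{\epsilon n}\Big)\ \text{ if }\delta=0,\qquad \widetilde\Theta\Big(\ell\,\frac{\kappa^3\sqrt{d_y}}{\epsilon n}\Big)\ \text{ if }\delta>0\text{ and }d_y\le d_x\le\kappa^2,$$
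*provided the expression in question is at most $\min\{\ell,\sqrt{\ell\Delta}\}$.*

To describe the algorithm, divide both losses by $\ell$, so that $\ell=1$. Write $w=(x,y)$, $h(w;\xi)=\nabla_yg(w;\xi)$ and $\mathcal Y^+=\mathcal Y+\mathbb B^{d_y}$. For a large absolute constant $C$, set
$$E_k=2^{-k}(\Delta+6\kappa),\qquad K=\lceil\log_2(n^2E_0/\kappa)\rceil,\qquad \Lambda=K^2\log\frac{3nd_xK}{\gamma\delta},$$
$$e(d)=\frac d{\epsilon n},\qquad a_x=C\kappa\Lambda\,e(d_x+d_y),\qquad a_y=C\kappa\Lambda\,e(d_y),\qquad r_k=\frac{E_k}{a_x},\qquad \rho_k=\frac{E_k}{a_y}.$$
When $\delta=0$, it is omitted from $\Lambda$. Note that $r_k\le\rho_k\le2d_xr_k$.

Each access to the data has budget $(\epsilon',\delta')=(\epsilon,\delta)/(3K+1)$. We write $\nu(t)$ for fresh noise in $\mathbb R^{d_y}$ calibrated to this budget and to sensitivity $t$. Selections use the exponential mechanism and prefer small scores.

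The algorithm keeps an *anchor* $z_k$ and a private estimate $\hat h_k$ of $h_S(z_k)$. Its scores are built from
$$M_k(w)=f_S(w)-f_S(z_k)+3\kappa\,\|h_S(w)-h_S(z_k)+\hat h_k\|,$$
$$R_k(x,y)=\sum_{j=0}^k\big(a_x\|x-x_j\|+a_y\|y-y_j\|\big).$$

> **Algorithm 1: DP bilevel localization**
>
> Choose $y_0\in\mathcal Y$. Set $z_0=(x_0,y_0)$ and $\hat h_0=h_S(z_0)+\nu(4/n)$.
>
> For $k=0,\dots,K-1$:
>
> 1. Let $\mathcal X_k=\mathcal X\cap\mathbb B(x_k,r_k)$ and $\mathcal Y_k=\mathcal Y^+\cap\mathbb B(y_k,\rho_k)$.
> 2. Select $y_{k+1}$ from a $(\rho_k/n)$-net of $\mathcal Y_k$, with score $\min_{x\in\mathcal X_k}(M_k+R_k)(x,y)$ and sensitivity $32\kappa\rho_k/n$.
> 3. Set $z_{k+1}=(x_k,y_{k+1})$. If $\rho_k\ge1$, set $\hat h_{k+1}=h_S(z_{k+1})+\nu(4/n)$. Otherwise set $\hat h_{k+1}=\hat h_k+h_S(z_{k+1})-h_S(z_k)+\nu(6\rho_k/n)$.
> 4. Select $x_{k+1}$ from an $(r_k/n)$-net of $\mathcal X_k$, with score $(M_{k+1}+R_k)(x,y_{k+1})$ and sensitivity $8\kappa r_k/n$.
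>
> Output $x_K$.

### 5.1 Analysis overview

The lower level is the constraint $h(x,y)=0$. Up to an additive constant, $M_k$ is an exact penalty for the shifted constraint $h=b_k$, where $b_k=h(z_k)-\hat h_k$. The shift costs $O(\kappa^3\|b_k\|)$ in hypergradient norm. Since $b_k$ is $d_y$-dimensional noise, this gives the term $\kappa^3D(d_y)$.

In exchange, $M_k(w)$ depends on the data only through increments from the anchor, so its sensitivity is $O(\kappa\|w-z_k\|/n)$. The error of a selection is therefore proportional to the radius of the search region. The regularizer $R_k$ grows linearly with distance too. Once its slopes exceed the selection error per unit radius, the region can be halved in every round.

The order of the steps matters. A slope in $y$ costs an extra factor of $\kappa$ in the hypergradient, so selecting $(x,y)$ jointly would give $\kappa^2d_x$. We instead select $y$ with $x$ minimized out, and then move the anchor to the selected $y$. The $d_x$-dimensional selection then sees only the smaller radius $r_k$.

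## 6 Extension to population loss

For population losses, split $S$ into $3K+1$ batches of size $m=\lfloor n/(3K+1)\rfloor$. Use a fresh batch for each access, and replace $n$ by $m$ in the sensitivities. Redefine $e(d)=d/(\epsilon n)+\sqrt{d/n}$.

**Theorem 6.1.** *This variant is $(\epsilon,\delta)$-DP and has population accuracy*
$$\widetilde O\Big(\ell\,\frac{\kappa d_x+\kappa^2d_y+\kappa^3D(d_y)}{\epsilon n}+\ell\,\frac{\kappa\sqrt{d_x}+\kappa^2\sqrt{d_y}+\kappa^3}{\sqrt n}\Big).$$
*Conversely, Theorem 4.1 holds for population accuracy, with $\ell\kappa^3/\sqrt n$ added to the last entry of each minimum. Hence, for $\kappa\ge\kappa_0$ and $2\le d_y\le d_x\le\kappa^2$, the optimal population rate is*
$$\widetilde\Theta\Big(\ell\kappa^3\Big(\frac1{\sqrt n}+\frac{D(d_y)}{\epsilon n}\Big)\Big)$$
*whenever this expression is at most $\min\{\ell,\sqrt{\ell\Delta}\}$.*

## 7 Proofs

### 7.1 Proof of Lemma 3.1

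We have $\|\nabla N\|\le1$, $\|\nabla^2N\|\le1/N$, $\|\nabla^3N\|\le6/N^2$ and $|v|\le N$. The product rule gives $\|\nabla^2(vN)\|\le3$ and $\|\nabla^3(vN)\|\le9/N\le9/\mu$. These imply the stated bounds.

Writing $t=v/N$, we have
$$\nabla_u\varphi=\mu\big(1-\tfrac7{50}t\big)u,\qquad \partial_v\varphi=\mu N\big(t-\tfrac7{50}(1+t^2)\big).$$
The stated value of $v$ gives $t=1/7$, and the claim follows. ∎

### 7.2 Proof of Theorem 4.1

We use the following form of the mean estimation lower bounds, proved in Appendix B.

**Lemma 7.1.** *There is an absolute constant $c_0>0$ with the following property. Let $s_d=c_0\min\{1,D(d)/\epsilon n\}$ and $0<s\le s_d$. No $(\epsilon,\delta)$-DP algorithm on $(\mathbb B^d)^n$ estimates $\bar\xi$ within $s/20$, with probability $0.99$, for all datasets with $\|\bar\xi\|\le s$. The same holds for the mean of a distribution on $\mathbb B^d$, with $s_d=c_0\min\{1,D(d)/\epsilon n+1/\sqrt n\}$.*

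Let $d=\min\{d_x,d_y-1\}\ge d_{\min}/2$. In each instance below, $x_0=0$ and the losses ignore any unused coordinates of $x$. Unused coordinates of $y$ enter $g$ through $\frac\mu2\|\cdot\|^2$.

Each instance will have regularity constant $\ell_0$, for an absolute $\ell_0\ge1$, and will be $(\mu/2)$-strongly convex. By scaling both losses we may assume $\ell=\ell_0$. We set $\mu=2\ell_0/\kappa$, so that $\eta\le\mu^3$. Choosing $\kappa_0$ large makes $\mu$ smaller than any given absolute constant.

**Part (ii).** Use Example 3.2, with the unused coordinates of $x$ confined to a separate unit ball. Let
$$a=\min\{1/\mu,\ \sqrt{\Delta/\mu^3},\ s_d/\mu^3\},\qquad s=\mu^3a.$$
If $\|\bar\xi\|\le s$, then (3) bounds the initial gap by $s^2/(2\mu^3)\le\Delta$, so the dataset is regular.

By (3) and $\eta\le\mu^3$, the point $x-\eta\nabla F(x)$ lies on the segment from $x$ to $\bar\xi$. Hence $\mathcal G_F=\nabla F$ on $\mathcal X$. By (3) again, $\|\mathcal G_F(x)\|\le a/250$ implies $\|x-\bar\xi\|\le s/25$. Lemma 7.1 therefore rules out accuracy $a/250$.

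**Cutoffs for part (i).** On an unbounded domain we must keep $y^*(x)$ in a compact set, without creating stationary points that are easy to find. Let
$$q(x)=\sqrt{1+\|x\|^2},\qquad \psi=\nabla q=x/q,\qquad J=\nabla^2q=(I-\psi\psi^\top)/q.$$
The map $\psi$ is the soft projection used by Carmon et al. (2020). Since $1-\|\psi\|^2=q^{-2}$,
$$J\psi=q^{-3}\psi,\qquad 0\prec J\preceq I,\qquad J\succeq\tfrac12I\ \text{ whenever }\|\psi\|\le\tfrac12.\tag{4}$$

Let $\sigma(u)=\zeta(\|u\|)u$, where $\zeta$ is a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\|p\|\le2$, the Hessian of $u\mapsto\langle\sigma(u),p\rangle$ vanishes on the unit ball. Elsewhere its norm is at most an absolute constant $B\ge2$.

Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,\frac12]$, $0\le\chi''\le4B$ everywhere, and $\chi''=4B$ on $[\frac34,\infty)$. For $t\ge1$ we have $\chi'(t)\ge Bt$. Thus $u\mapsto\chi(\|u\|)$ is convex, and its Hessian is at least $BI$ outside the unit ball. Consequently,
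$$u\mapsto\chi(\|u\|)-\langle\sigma(u),p\rangle\ \text{ is convex for all }\|p\|\le2,\qquad\text{and }\chi'(1)\ge2.\tag{5}$$

The maps $\psi,\sigma$ and their first three derivatives are bounded by absolute constants. So are the second and third derivatives of $\chi(\|u\|)$. By rotational symmetry, these bounds do not depend on the dimension.

**Part (i), the term $\kappa^3D(d_{\min})$.** For $x,u\in\mathbb R^d$ and $\xi\in\mathbb B^d$, let
$$f=v+q(x),\qquad g=\varphi(u,v)+\chi(\|u\|)-\langle\sigma(u),\psi(x)-\xi\rangle.$$
Lemma 3.1 and (5) give the required smoothness and strong convexity.

For $t\in[0,2]$, let $U(t)$ solve $\mu'U+\chi'(U)=t$. By (5), $U(t)\le1$. Put $p=\psi(x)-\bar\xi$. By Lemma 3.1, $\nabla_yg$ vanishes at
$$u^*=U(\|p\|)\frac p{\|p\|},\qquad v^*=\widetilde H(\|p\|),\qquad\text{where }\widetilde H(t)=\sqrt{(\mu^2+U(t)^2)/48},$$
with $p/\|p\|$ read as $0$ when $p=0$. So we may take $\mathcal Y=\mathbb B(0,2)$, on which $\|\nabla_yg\|=O(1)$. Moreover,
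$$F(x)=\widetilde H(\|p\|)+q(x),\qquad \nabla F(x)=\widetilde H'(\|p\|)\frac{Jp}{\|p\|}+\psi(x).\tag{6}$$

Where $U\le\frac12$, we have $\widetilde H=H$. Where $U>\frac12$, we have $U\ge\mu$ and $U'\ge1/(1+4B)$. Everywhere, $U\le t/\mu'$ and $U'\le1/\mu'$. With $c_1=1/(10+40B)$, these facts and (3) give
$$c_1\min\{1,\ t/\mu^3\}\le\widetilde H'(t)\le t/\mu^3.\tag{7}$$

Let $a=\min\{1,\sqrt{\Delta/\mu^3},s_d/\mu^3\}$, $s=\mu^3a$ and $\alpha=c_1a/100$. For small $\mu$ we have $s\le\alpha\le\frac12$. Suppose $\|\bar\xi\|\le s$. The initial gap is at most $\widetilde H(s)-\widetilde H(0)\le s^2/(2\mu^3)\le\Delta$, so the dataset is regular.

Now suppose $\|\nabla F(x)\|\le\alpha$. If $\|\psi(x)\|>s$, then $\langle Jp,\psi\rangle=q^{-3}\langle p,\psi\rangle\ge0$, and (6) gives $\|\psi(x)\|\le\|\nabla F(x)\|$. So $\|\psi(x)\|\le\alpha$ in every case. By (4) and (6),
$$\widetilde H'(\|p\|)\le4\alpha=c_1a/25.$$
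By (7), this forces $\|\psi(x)-\bar\xi\|\le s/25$. Since $\psi(x)$ is computed from the output alone, Lemma 7.1 rules out accuracy $\alpha$.

**Part (i), the term $\kappa D(d_x)$.** For $x\in\mathbb R^{d_x}$, $\xi\in\mathbb B^{d_x}$ and scalar $v$, let
$$f=v+q(x),\qquad g=\tfrac\mu2v^2+\chi(|v|)+\sigma(v)\langle\xi,\psi(x)\rangle.$$
The smoothness and strong convexity conditions hold as before, and $|v^*|\le1$ by (5).

Let $a=\min\{\frac14,\sqrt\Delta,s_{d_x}/\mu\}$ and $s=\mu a$. Suppose $\|\bar\xi\|\le s$, and put $p=\bar\xi/\mu$. Then $v^*=-\langle p,\psi\rangle$, because this value lies in $[-\frac14,\frac14]$. Hence
$$F=q-\langle p,\psi\rangle,\qquad \nabla F=\psi-Jp.$$
Since $q\ge1+\|\psi\|^2/2$, the initial gap is at most $a^2/2\le\Delta$.

If $\|\nabla F(x)\|\le a/40$, then $\|\psi(x)\|\le a+a/40\le\frac12$. By (4), $\|\mu J^{-1}\psi(x)-\bar\xi\|\le s/20$. Lemma 7.1 rules out accuracy $a/40$.

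Part (i) follows by taking the harder of the last two instances. ∎

### 7.3 Proof of Theorem 5.1

Recall that $\ell=1$. Let $\mathcal W=\mathcal X\times\mathcal Y^+$ and $w_k=(x_k,y_k)$.

**Privacy.** Fix all earlier outputs. Each $f(\cdot;\xi)$ and $h(\cdot;\xi)$ is $1$-Lipschitz, so $M_k(w)$ has sensitivity at most
$$2(1+3\kappa)\|w-z_k\|/n\le8\kappa\|w-z_k\|/n.$$
Set $x_{-1}=x_0$. Then $z_k=(x_{k-1},y_k)$ and $\|x_k-x_{k-1}\|\le2r_k$.

- In step 2, $\|w-z_k\|\le3r_k+\rho_k\le4\rho_k$. Minimizing over $x$ preserves the resulting sensitivity bound.
- In step 3, $\|h(\cdot;\xi)\|\le2$ on $\mathcal W$, and $\|z_{k+1}-z_k\|\le3\rho_k$. These give the two sensitivities, and the first also covers $\hat h_0$.
- In step 4, $\|(x,y_{k+1})-z_{k+1}\|\le r_k$.

So all the stated sensitivities are valid, and basic composition over the $3K+1$ accesses proves privacy.

For utility, let $f,g,h$ denote the averages over a regular dataset. For $b\in\mathbb R^{d_y}$, let $y_b(x)$ be the unique solution of $h(x,y)=b$. Define
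$$F_b(x)=f(x,y_b(x)),\qquad \mathcal L_b(w)=f(w)+3\kappa\|h(w)-b\|.$$
Strong convexity gives
$$\|y-y_b(x)\|\le\kappa\|h(x,y)-b\|.\tag{8}$$

**Lemma 7.2.** *On $\mathcal X$, the map $y_b$ is $\kappa$-Lipschitz, $\|y_b-y^*\|\le\kappa\|b\|$, and $\|\nabla F\|\le2\kappa$. Moreover, $\|\nabla F_b(x)-\nabla F(x')\|\le8\kappa^3(\|x-x'\|+\|b\|)$.*

*Proof.* The first two claims follow from (8). By implicit differentiation (Ghadimi and Wang, 2018), $\nabla F_b(x)=\Psi(x,y_b(x))$, where
$$\Psi=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf.$$
Thus $\|\Psi\|\le1+\kappa$. If $\nabla f$ and $\nabla^2g$ each change by at most $t$, subject to our assumptions, then $\Psi$ changes by at most
$$(1+2\kappa+\kappa^2)t\le4\kappa^2t.\tag{9}$$
Apply this with $t=(1+\kappa)\|x-x'\|+\kappa\|b\|$. ∎

**The good event.** Let $\beta=C'\Lambda D(d_y)/(\epsilon n)$, for a large absolute constant $C'$. Take $C\ge72C'$, so that $a_y\ge72\kappa\beta$. We will prove
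$$\|\mathcal G_F(x_K)\|=O\big(K(a_x+\kappa a_y)+\kappa^3\beta\big),\tag{10}$$
which implies the theorem. Since $\|\mathcal G_F\|\le2\kappa$, every point of $\mathcal X$ satisfies (10) unless
$$(K+1)a_x\le\kappa,\qquad (K+1)a_y\le1,\qquad 3\kappa\beta\le1.\tag{11}$$
So we assume (11).

Let $b_k=h(z_k)-\hat h_k$, so that $M_k=\mathcal L_{b_k}-f(z_k)$. Put
$$V_k=\mathcal L_{b_k}+R_k,\qquad V_k'=\mathcal L_{b_{k+1}}+R_k.$$
We claim that with probability at least $1-\gamma$, the following hold for all $k<K$.

- **(a)** $\|b_0\|\le\beta$. If $\rho_k\ge1$, then $\|b_{k+1}\|\le\beta$. Otherwise $\|b_{k+1}-b_k\|\le\beta\rho_k$.
- **(b)** $\min_{x\in\mathcal X_k}V_k(x,y_{k+1})\le\min_{\mathcal X_k\times\mathcal Y_k}V_k+E_k/6$.
- **(c)** $V_k'(w_{k+1})\le\min_{x\in\mathcal X_k}V_k'(x,y_{k+1})+E_k/6$.

Each vector bounded in (a) is the negative of a noise vector, so (a) follows from the tail bound in Appendix A.

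By (11), each score is $5\kappa$-Lipschitz in the variable being selected. The two nets have at most $(3n)^{d_y}$ and $(3n)^{d_x}$ points. Including discretization, steps 2 and 4 therefore have errors $O(\kappa\Lambda\rho_kd_y/\epsilon n)$ and $O(\kappa\Lambda r_kd_x/\epsilon n)$. Since $E_k=a_y\rho_k=a_xr_k$, both errors are at most $E_k/12$ for large $C$. A union bound proves the claim.

From here on we use only (a)–(c). The radii below $1$ sum to less than $2$, so (a) gives $\|b_k\|\le3\beta$ for all $k$. It also gives $\|b_{k+1}-b_k\|\le2\beta\rho_k$. Therefore
$$\sup|V_k'-V_k|\le6\kappa\beta\rho_k\le E_k/12.\tag{12}$$

**Localization.** Let $R_{-1}=0$. We show by induction that, for $0\le k\le K$,
$$(\mathcal L_{b_k}+R_{k-1})(w_k)\le\inf_{\mathcal W}(\mathcal L_{b_k}+R_{k-1})+E_k.\tag{13}$$

By (8), $\mathcal L_0(x,y)\ge F(x)$. Since $\|h(w_0)\|\le1$, (8) also gives $\mathcal L_0(w_0)\le F(x_0)+4\kappa$. Finally, $|\mathcal L_{b_0}-\mathcal L_0|\le3\kappa\beta\le1$. So the initial gap is at most $\Delta+4\kappa+2\le E_0$, which is the base case.

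Suppose (13) holds at $k$. A point $w\in\mathcal W$ outside $\mathcal X_k\times\mathcal Y_k$ has $a_x\|x-x_k\|+a_y\|y-y_k\|>E_k$. By (13), it satisfies $V_k(w)>V_k(w_k)$. Hence
$$V_k\text{ attains its minimum over }\mathcal W\text{ in the compact set }\mathcal X_k\times\mathcal Y_k.\tag{14}$$
For $k<K$, combining (c), (12), (b) and (14) gives
$$V_k'(w_{k+1})\le\inf_{\mathcal W}V_k+\frac{E_k}6+\frac{E_k}{12}+\frac{E_k}6\le\inf_{\mathcal W}V_k'+\frac{E_k}2.$$
This is (13) at $k+1$.

**Stationarity.** Let $b=b_K$. By (14), $V_K$ has a minimizer $(\tilde x,\tilde y)$ over $\mathcal W$ with $\|\tilde x-x_K\|\le r_K$. Here $r_K\le1/n$, because $E_K\le\kappa/n^2$ and $a_x\ge\kappa/n$.

Since $\kappa\|b\|\le1$, we have $y_b(x)\in\mathcal Y^+$ for all $x\in\mathcal X$. By (11), $f+R_K$ is $2$-Lipschitz in $y$. Together with (8), this yields
$$V_K(x,y)\ge V_K(x,y_b(x))+\|y-y_b(x)\|.$$
So $\tilde y=y_b(\tilde x)$, and $\tilde x$ minimizes $F_b(x)+R_K(x,y_b(x))$ over $\mathcal X$.

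The second summand is $A$-Lipschitz, where $A=(K+1)(a_x+\kappa a_y)$. Since $\mathcal X$ is convex,
$$\langle\nabla F_b(\tilde x),\tilde x-x\rangle\le A\|\tilde x-x\|\qquad\text{for all }x\in\mathcal X.$$
For $x=\mathrm{Proj}_{\mathcal X}(\tilde x-\eta\nabla F_b(\tilde x))$, the left side is at least $\|\tilde x-x\|^2/\eta$. Hence $\|\mathcal G_{F_b}(\tilde x)\|\le A$. Projections are nonexpansive, so Lemma 7.2 gives
$$\|\mathcal G_F(x_K)\|\le A+2r_K/\eta+8\kappa^3(r_K+3\beta).$$
Since $r_K\le1/n\le\beta$ and $1/\eta=O(\kappa^3)$, this proves (10). ∎

### 7.4 Proof of Proposition 5.2

Take $\ell=1$. Let $S,S'$ be regular datasets at Hamming distance $j$, and let $y=y^*_{S'}(x)\in\mathcal Y$. Then $\|h_S(x,y)\|\le2j/n$, so Lemma 7.2 gives
$$\|\Psi_S(x,y)-\nabla F_S(x)\|\le16\kappa^3j/n.$$
Between the two datasets, $\nabla f$ and $\nabla^2g$ differ by at most $2j/n$. By (9), $\|\Psi_S(x,y)-\nabla F_{S'}(x)\|\le8\kappa^2j/n$. Thus $\|\mathcal G_{F_S}(x)-\mathcal G_{F_{S'}}(x)\|\le24\kappa^3j/n$.

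For an arbitrary dataset $S$, define the score
$$\inf_{S'\text{ regular}}\Big\{\|\mathcal G_{F_{S'}}(x)\|+24\kappa^3\,\mathrm{dist}(S,S')/n\Big\}.$$
It has sensitivity $24\kappa^3/n$, and it equals $\|\mathcal G_{F_S}(x)\|$ when $S$ is regular. Apply the exponential mechanism on a $(1/n)$-net of $\mathcal X\cap\mathbb B(x_0,n\Delta)$, whose log-cardinality is $\widetilde O(d_x)$.

For regular $S$, a minimizer of $F_S(x)+\|x-x_0\|/n$ over $\mathcal X$ lies in this ball. By the argument at the end of Section 7.3, it has $\|\mathcal G_{F_S}\|\le1/n$. Since $\mathcal G_{F_S}$ is $O(\kappa^3)$-Lipschitz, some net point has score $O(\kappa^3/n)$. The guarantee of the exponential mechanism completes the proof. ∎

### 7.5 Proof of Theorem 6.1

**Lower bound.** The objectives in Section 7.2 depend on a distribution only through its mean. So the same proof applies, using the second part of Lemma 7.1.

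**Upper bound.** Privacy is proved as before. For utility, let $f,g,h$ be the population averages, and set $\beta=C'\Lambda(D(d_y)/\epsilon n+1/\sqrt n)$. Define $b_k,V_k,V_k'$ as in Section 7.3. If (11) fails, we may output $x_0$. Otherwise $m\ge1$, and it suffices to establish (a)–(c).

Condition on all earlier accesses, so that the current batch is i.i.d. Replacing $n$ by $m$ multiplies the privacy errors by $O(K)$, for which $\Lambda$ already allows. Each anchor update averages vectors of norm $O(\min\{1,\rho_k\})$, and the initial one averages vectors of norm $O(1)$. The concentration bound in Appendix A therefore gives (a).

For (b), let $Z(w)$ be the batch average of $(f(w;\xi),h(w;\xi))$ minus its expectation. This function is $4$-Lipschitz, and
$$|M_k(w)-\mathcal L_{b_k}(w)+f(z_k)|\le4\kappa\|Z(w)-Z(z_k)\|.$$
Write $z_k=(x',y')$ and split
$$Z(x,y)-Z(x',y')=\big[Z(x',y)-Z(x',y')\big]+\big[Z(x,y)-Z(x',y)\big].$$

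The first bracket averages centered vectors of norm $O(\rho_k)$. We take a union bound over a $(\rho_k/n)$-net of $\mathcal Y_k$.

The second bracket averages centered vectors of norm $O(r_k)$. We take a union bound over an $(r_k/n)$-net of $\mathcal X_k\times\mathcal Y_k$. Since $\rho_k\le2d_xr_k$, this net has log-cardinality $O((d_x+d_y)\log(3nd_x))$.

With probability $1-\gamma/(12K)$, the error in the score is therefore at most
$$O\Big(\kappa\Lambda\,\frac{\rho_k\sqrt{d_y}+r_k\sqrt{d_x+d_y}}{\sqrt n}\Big)\le\frac{E_k}{24}$$
uniformly on $\mathcal X_k\times\mathcal Y_k$, provided $C$ is large. Adding twice this amount to the selection error $E_k/12$ gives (b).

The proof of (c) is the same with anchor $z_{k+1}$, and there the first bracket vanishes. Hence (10) holds with the new parameters. ∎

## 8 Discussion

The lower-level dimension affects the optimal rate of private BO even though only $x$ is released. For example, take $d_x=\kappa^2$. Raising $d_y$ from $2$ to $d_x$ multiplies the optimal error by $\widetilde\Theta(d_x)$ under pure DP, and by $\widetilde\Theta(\sqrt{d_x})$ under approximate DP. For $d_y\le d_x\le\kappa^2$, privatizing the lower level, as Kornowski (2024) proposed, is compatible with the optimal rate.

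Two questions are left open. First, under approximate DP our bounds need not match outside the range $d_y\le d_x\le\kappa^2$. For constant $\kappa$, the remaining gap between $\sqrt{d_x}$ and $d_x$ includes the single-level nonconvex problem, which we do not address.

Second, Algorithm 1 uses only values of $f$ and gradients of $g$, but it searches nets of exponential size. We do not know whether a polynomial-time method can attain its rate.

## Appendix A: Privacy and concentration tools

We use basic composition, post-processing and group privacy (Dwork and Roth, 2014), together with the following facts. In each, $p\in(0,1)$ is a failure probability.

**Noise addition.** Consider a statistic in $\mathbb R^d$ with Euclidean sensitivity $t$, and let $\epsilon'<1$. Adding noise with density proportional to $e^{-\epsilon'\|\nu\|/t}$ is $\epsilon'$-DP (Hardt and Talwar, 2010). Adding Gaussian noise with variance $2t^2\log(1.25/\delta')/\epsilon'^2$ per coordinate is $(\epsilon',\delta')$-DP (Dwork and Roth, 2014). We use the former when $\delta=0$ and the latter otherwise. With probability $1-p$, the noise has norm $O(tD(d)\log(2/p\delta')/\epsilon')$, where $\delta'$ is omitted in the pure case.

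**Exponential mechanism** (McSherry and Talwar, 2007). Given $Q$ candidates whose scores have sensitivity $t$, sample one with probability proportional to $\exp(-\epsilon'\cdot\mathrm{score}/2t)$. This is $\epsilon'$-DP. With probability $1-p$, the selected score is within $(2t/\epsilon')\log(Q/p)$ of the minimum.

**Nets.** Any subset of a ball of radius $r$ in $\mathbb R^d$ contains a $t$-net with at most $(1+2r/t)^d$ points.

**Concentration** (Pinelis, 1994). With probability $1-p$, the average of $m$ i.i.d. vectors of norm at most $t$ is within $O(t\sqrt{\log(2/p)/m})$ of its expectation, in any dimension.

## Appendix B: Private mean estimation

The argument below is the standard one credited in Section 1.2. We include it to obtain the exact form we need.

*Proof of Lemma 7.1.* Let $m=\min\{n,\lceil D(d)/16\epsilon\rceil\}$. Let the *target* be either always the sample mean or always the population mean. We claim that no $(\epsilon,\delta)$-DP algorithm on $m$ i.i.d. points estimates the target within $1/20$, with probability $0.98$, for every distribution on $\mathbb B^d$.

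Suppose one does. If $m=1$, the point masses at $\pm e_1$ give $0.98\le0.02e+\delta$, which is false. So assume $m\ge2$, and hence $m\le D(d)/8\epsilon$.

*Pure DP.* The ball $\mathbb B^d$ contains $2^d$ points at pairwise distance at least $1/2$. Compare $m$ copies of each of them with the all-zero dataset. Group privacy gives $1\ge0.98\cdot2^de^{-d/8}$, a contradiction.

*Approximate DP.* Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $X_1,\dots,X_m\in\{\pm1\}^d$ independently, with independent coordinates and mean $\theta$. Run the algorithm on the points $X_i/\sqrt d$. Let $W$ be its output, multiplied by $\sqrt d$ and projected onto $[-1,1]^d$.

The rescaled target $\tau$ is $\theta$ or $\bar X$. In both cases $\mathbb E\langle\tau,\theta\rangle=d/3$. By accuracy, $\mathbb E\|W-\tau\|_1\le0.05d+0.02\cdot2d=0.09d$.

Differentiating the likelihood gives
$$\mathbb E_\theta\Big[W_j\sum_i(X_{ij}-\theta_j)\Big]=(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E_\theta W_j.$$
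Let $T_i=\langle W,X_i-\theta\rangle$. Integrating by parts in each $\theta_j$ yields
$$\sum_i\mathbb ET_i=2\,\mathbb E\langle W,\theta\rangle\ge2d\big(\tfrac13-0.09\big)>0.48d.$$

Define $T_i'$ like $T_i$, but compute $W$ after replacing $X_i$ in the input by a fresh copy. Then $\mathbb ET_i'=0$ and $\mathbb E(T_i')^2\le d$. So the positive and negative parts of $T_i'$ have equal expectations, each at most $\sqrt d/2$. Both $T_i$ and $T_i'$ lie in $[-2d,2d]$. Integrating the privacy inequality over their upper and lower tails gives
$$\mathbb ET_i\le(e^\epsilon-e^{-\epsilon})\sqrt d/2+4d\delta\le1.2\,\epsilon\sqrt d+4d\delta.$$
Thus $\sum_i\mathbb ET_i\le0.15d+0.04d$, a contradiction. This proves the claim.

By scaling the data down, an estimator for a given $s$ yields one for any larger $s$. So it suffices to rule out a single value of $s$ of the required order.

*Empirical means.* Take $s=m/n$. Pad $m$ input points with zeros, run the supposed estimator, and divide its output by $s$. This contradicts the claim.

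*Population means.* Take $s=m/(100n)$. Mark each of $n$ positions independently with probability $s$. With probability at least $0.99$, at most $m$ positions are marked. In that case, fill them with successive input points, fill the others with zeros, run the supposed estimator, and divide by $s$. Otherwise output $0$. Except with probability $0.01$, this simulates $n$ samples from the mixture that gives weight $s$ to $\mathcal P$ and weight $1-s$ to the origin. It again contradicts the claim.

Finally, take $s=1/(2\sqrt n)$ and the two distributions on $\{\pm e_1\}$ with means $\pm se_1$. Their KL divergence is at most $4s^2$. By Pinsker's inequality, their $n$-fold products are within total variation distance $1/\sqrt2<0.98$, so no estimator succeeds on both. The larger of these two values of $s$ gives the population statement. ∎
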